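# Arbitrary Covariance Structures of Randomly Sampled Bounded Variables Can Be Estimated in Trace Norm at Almost Every Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

A $p\times p$ covariance matrix cannot be estimated from $n\le p$ observations unless it has structure. We show that sampling the variables at random creates enough structure at almost every scale. Let variables and observations be drawn independently from a population with bounded entries and otherwise arbitrary dependence. For every envelope of the population spectrum, we determine the minimax trace-norm risk per variable. It equals an explicit index $\rho$ up to a factor of order $\sqrt{\log(e+1/\rho)}$, and up to a constant when $p\ge n^{1+a}$ for a fixed $a>0$. One automatic variant of orthogonal complement shrinkage attains these bounds for all spectra. For $n\le p\le\kappa n$, its risk exceeds $\varepsilon$ on only $O(\varepsilon^{-1}\log(2\kappa/\varepsilon))$ octaves of the sample size, however large the population is. This count has the optimal order, and after clipping it needs only $2+a$ moments. Finally, for bounded data with small $\rho$ and bounded $p/n$, the sample spectrum is close to that of a matrix with independent entries.

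## 1 Introduction

When the dimensionality $p$ is at least the number of observations $n$, the sample covariance matrix has to be regularized. Linear and nonlinear shrinkage [1, 2] correct its eigenvalues, and their guarantees compare them with the best estimator that keeps the sample eigenvectors [2, 3]. That benchmark is in general far from the true covariance. Consistency for the covariance itself is usually obtained by assuming a structure, such as a few pervasive factors with sparse residuals [4].

Bartz and Müller [5] asked for a shrinkage method that works for arbitrary covariance structures. They drew random subsets of the variables in four unrelated data sets, and all four behaved like a factor model with independent noise. They proposed to keep the leading eigendirections and to shrink only on the orthogonal complement. Their theory shows that the shrinkage intensity is estimated consistently. It leaves open why unrelated data should share this structure, and when the method recovers the covariance matrix.

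We answer both questions in the setting of their experiment, where the variables are a random sample from a larger pool. The data are bounded and the observations are independent. Nothing is assumed about the dependence between variables. There are three contributions.

First, we find the minimax risk in trace norm for every envelope of the population spectrum, up to the square root of a logarithm of the risk itself. It is attained by a closed-form variant of orthogonal complement shrinkage which does not know the spectrum.

Second, we show that a population can be hard at only boundedly many scales. At a bounded ratio $p/n$, the risk exceeds $\varepsilon$ on at most order $\varepsilon^{-1}\log(1/\varepsilon)$ octaves $2^j\le n<2^{j+1}$. The bound depends neither on the covariance nor on the size of the pool, and no estimator improves its order.

Third, at the remaining scales the sample spectrum looks like that of independent noise. Deleting the leading principal components and randomizing the sign of every residual leaves it almost unchanged.

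All proofs are given in the supplemental material.

## 2 Overview of the sampling model

A *population* is a measurable function $W(\xi,\eta)$ on a product of two probability spaces. The argument $\xi$ names a variable and $\eta$ names an observation.

**Assumption 1** (**A1**, random sampling). *The variables $\xi_1,\dots,\xi_p$ and the observations $\eta_1,\dots,\eta_n$ are independent draws, $n\le p$, and $x_{it}=W(\xi_i,\eta_t)$.*

**Assumption 2** (**A2**, bounded entries). *$|W|\le1$.*

Like the moment assumption of [5], **A2** concerns the observed coordinates and allows eigenvalues of order $p$. Corollary 1 relaxes it. We observe $\mathbf X=(x_{it})$ and put $\mathbf S=\mathbf X\mathbf X^{\mathsf T}/n$. The target is

$$C_{ij}=\mathbb E_\eta\,W(\xi_i,\eta)W(\xi_j,\eta),$$

which for centred data is the covariance matrix of the sampled variables.

The singular value decomposition of the population is

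$$W(\xi,\eta)=\sum_k\sqrt{\mu_k}\,u_k(\xi)v_k(\eta),\qquad \mu_1\ge\mu_2\ge\dots,\qquad \sum_k\mu_k=\mathbb EW^2\le1 .$$

Every random vector in $[-1,1]^P$ defines a population: $\xi$ is a uniform coordinate and $\eta$ is a realization of the vector. The $\mu_k$ are then the eigenvalues of its second moment matrix, divided by $P$. Our constants do not depend on $P$, so the population may change with $n$ and $p$. The letter $c$ denotes absolute constants.

**Loss** We use the trace norm per variable,

$$L(\hat{\mathbf C})=p^{-1}\|\hat{\mathbf C}-\mathbf C\|_1 .$$

Up to a factor 2, $pL$ is the largest error in the total variance of any subspace. A single spike of order $p$ does not make this loss diverge, as it does the normalized squared Frobenius loss. For $\hat{\mathbf C}\succeq0$, Stein's loss per variable between $\hat{\mathbf C}+\lambda\mathbf I$ and $\mathbf C+\lambda\mathbf I$ is at most $2L/\lambda$.

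**Earlier work** For one fixed infinite population, exchangeability yields a factor-plus-diagonal representation [6, 7]. Its consequences for factor models are discussed in [8]. Such limit statements do not say what happens at a given sample size, uniformly over populations.

Splitting a spectrum into large eigenvalues and a remainder is standard in work on random submatrices [9, 10]. Finding a nearly empty band of the spectrum by pigeonholing is the device behind the spectral regularity lemma [11]. We use both ideas.

Chatterjee and Ledoux [12] showed that most submatrices of any large matrix have nearly the same spectrum, without identifying it. For particular random feature and kernel matrices, high-frequency components are known to act as independent noise [13, 14]. Theorem 4 describes the spectrum for every bounded population with small $\rho$.

## 3 Implicit structure of randomly sampled variables

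Write $\operatorname{off}(\mathbf M)=\mathbf M-\operatorname{diag}(\mathbf M)$. Under **A1**,

$$p^{-1}\,\mathbb E\|\operatorname{off}(\mathbf C)\|_F^2=(p-1)\sum_k\mu_k^2. \tag{1}$$

The linear growth of the dispersion observed in [5] is thus a consequence of random sampling. Equation (1) also applies to any part of the spectrum, and this separates the components into three groups.

- Components with $\mu_k\gg1/n$ are factors which can be learned.
- Components with $\mu_k\ll1/p$ add up to a nearly diagonal matrix, even if they carry most of the variance.
- Components in between are too weak to learn and too strong to average out.

The following index measures the cost of all three groups. For real $m>0$, let

$$\rho(p,m)=\frac1{\sqrt m}+\sum_{k\le p}\min\Big(\mu_k,\sqrt{\mu_k/m}\Big)+\Big(p\sum_{k>p}\mu_k^2\Big)^{1/2}. \tag{2}$$

We abbreviate $\rho=\rho(p,n)$. The index is nondecreasing in each $\mu_k$.

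## 4 Automatic orthogonal complement shrinkage

**The estimator** Let $\chi(t)=0$ for $t\le1$, $\chi(t)=3(t-1)^2-2(t-1)^3$ for $1\le t\le2$, and $\chi(t)=1$ for $t\ge2$. For integers $K\ge1$ put

$$\tau_K=36Kp/n,\qquad f_K(x)=x\,\chi(x/\tau_K),\qquad q=n/(4p).$$

The matrix $f_K(\mathbf S)$ keeps the eigenvalues above $2\tau_K$ and removes those below $\tau_K$. The removed part is shrunk to its diagonal:

$$\hat{\mathbf C}=f_{\hat K}(\mathbf S)+\operatorname{diag}\big(\mathbf S-f_{\hat K}(\mathbf S)\big). \tag{3}$$

**Automatic model selection** The threshold maximizes the retained variance, less an allowance for spurious eigenvalues:

$$\hat K\in\arg\max_{1\le K\le n}\ \big\{p^{-1}\operatorname{tr}f_K(\mathbf S)-16q^K\big\}. \tag{4}$$

The estimator is positive semidefinite and requires one eigendecomposition. It differs from [5] in its diagonal target and its selection rule. Its form is that of a principal component factor estimator [4]. The threshold is in the spirit of [15], and (4) is a simple instance of Lepski's method [16].

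The first theorem holds for any fixed set of variables.

**Theorem 1** (oracle inequality). *Let the $n\le p$ columns of $\mathbf X$ be i.i.d. in $[-1,1]^p$ with second moment matrix $\mathbf C$. Consider any decomposition $\mathbf C=\mathbf F+\mathbf D+\boldsymbol\Delta$ in which $\mathbf F\succeq0$ and $\mathbf D$ is diagonal with entries in $[0,1]$. Then, for every integer $K\ge1$,*

$$\mathbb E L(\hat{\mathbf C})\le c\Big[\frac1p\sum_k\min\Big(\lambda_k(\mathbf F),\sqrt{Kp\,\lambda_k(\mathbf F)/n}\Big)+\frac{\|\boldsymbol\Delta\|_1}{p}+q^K+\frac1{\sqrt n}\Big].$$

No eigenvalue gap and no tail condition on linear combinations of the variables is required.

## 5 Optimality for arbitrary covariance structures

For a nonincreasing sequence $\mu$ with $\sum_k\mu_k\le1$, let $\mathcal P(\mu)$ be the class of populations which satisfy **A2** and whose $k$th eigenvalue is at most $\mu_k$ for every $k$. The index (2) is computed from this envelope. Every bounded population belongs to the class of its own spectrum.

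**Theorem 2** (minimax risk for every spectrum). *Let **A1** hold.*

*(a) The estimator (3) satisfies*

$$\sup_{\mathcal P(\mu)}\mathbb EL(\hat{\mathbf C})\le c\inf_{K\ge1}\big[\rho(p,n/K)+q^K\big]\le c\,\rho\,\Big(1+\frac{\log_+(1/\rho)}{\log(4p/n)}\Big)^{1/2}. \tag{5}$$

*(b) If $\sum_k\mu_k=1$, every estimator $\tilde{\mathbf C}$, even one that knows $\mu$, satisfies*

$$\sup_{\mathcal P(\mu)}\mathbb EL(\tilde{\mathbf C})\ge\rho/c .$$

For any sequence of normalized envelopes, uniformly consistent estimation is therefore possible if and only if $\rho\to0$, and then (3) is consistent. Since $\rho\ge n^{-1/2}$, the last factor in (5) is at most $(1+1/(2a))^{1/2}$ when $p\ge n^{1+a}$. In that regime the minimax risk is exactly of order $\rho$.

**Almost every scale** Fix $\kappa\ge1$ and $0<\varepsilon<1/2$. An estimator *fails on octave $j$* if its worst-case risk over $\mathcal P(\mu)$ exceeds $\varepsilon$ for some $2^j\le n<2^{j+1}$ and $n\le p\le\kappa n$.

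**Theorem 3** (number of hard scales). *Let **A1** hold.*

*(a) For every $\mu$, the estimator (3) fails on at most $c\,\varepsilon^{-1}\log(2\kappa/\varepsilon)$ octaves.*

*(b) If $\varepsilon$ is below an absolute constant, there is a $\mu$ for which every estimator fails on at least $c^{-1}\varepsilon^{-1}\log(2\kappa/\varepsilon)$ octaves.*

The reason is that each component causes substantial error only in a bounded range of octaves. A population that is hard at many scales must divide its total variance among them.

**Corollary 1** (unbounded data). *Let **A1** hold, and replace **A2** by $\mathbb E|W|^{2+a}\le M$ with $a>0$. Clip the data at a level $T=T(\varepsilon,a,M)$, apply (3) to the clipped data divided by $T$, and multiply the result by $T^2$. For $n\le p\le\kappa n$, the risk exceeds $\varepsilon$ on at most $c_{a,M}\,\varepsilon^{-1}\log(2\kappa/\varepsilon)$ octaves.*

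Theorems 2(a) and 3(a) and Corollary 1 also hold when the variables are a uniform random subset of a finite pool, as in [5].

## 6 The spectrum on the orthogonal complement

Let $\mathbf R$ be $\mathbf X$ minus its best approximation of rank $\lceil\delta n\rceil$. Multiply each entry of $\mathbf R$ by an independent random sign, call the result $\mathbf R^*$, and put $\mathbf S^*=\mathbf R^*\mathbf R^{*\mathsf T}/n$. Let $d$ denote the Lévy distance between empirical eigenvalue distributions.

**Theorem 4** (spectral law without independent variables). *For all $\varepsilon>0$ and $\kappa\ge1$ there is a $\delta>0$ with the following property. If **A1** and **A2** hold, $p\le\kappa n$ and $\rho\le\delta$, then*

$$\mathbb E\,d(\mathbf S,\mathbf S^*)\le\varepsilon .$$

*For every population, the condition $\rho\le\delta$ fails on at most $c\,\delta^{-1}\log(2\kappa/\delta)$ octaves.*

Given the data, $\mathbf R^*$ has independent centred entries with known variances. This is the setting of the generalized Marchenko–Pastur laws [17]. Sign flipping has been used to select factors under an assumption of independent noise [18]. Here the population can be a deterministic table with no noise at all.

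## 7 Examples

**Power law with idiosyncratic variance** Let $\mu_k\asymp k^{-\beta}+1/P$ for $k\le P$, with $1<\beta<2$ and $p\le P/2$. Then

$$\rho\asymp n^{-(1-1/\beta)}+\sqrt{p/P}.$$

There is no gap between factors and noise. Still, (3) is consistent whenever $n\to\infty$ and $p/P\to0$, however large $p/n$ is.

**Hadamard table** Let $W$ be a $P\times P$ Hadamard matrix, so that $\mu_k=1/P$ for $k\le P$. For $p\asymp n\to\infty$, the index tends to zero unless $p$ is comparable to $P$. For $p=o(P)$, the proof of Theorem 4 gives the Marchenko–Pastur law.

**Failure of rotation-equivariant shrinkage** Multiply half of the rows of this table by $1/2$, and let $P\gg p^2$, $n\le p/4$ and $n\to\infty$. Then $\rho\to0$, so (3) is consistent.

With probability tending to one, $\mathbf C$ is diagonal, with $p/2-o(p)$ entries equal to each of $1$ and $1/4$. A rotation-equivariant estimator is a multiple of the identity on the null space of $\mathbf S$. That space meets each eigenspace of $\mathbf C$ in dimension at least $p/4-o(p)$. The loss of such an estimator is therefore at least $3/16-o(1)$. This applies to oracle nonlinear shrinkage and to orthogonal complement shrinkage with a spherical target.

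## 8 Discussion

For bounded variables sampled at random, the factor-plus-diagonal structure behind orthogonal complement shrinkage is present at all but boundedly many scales. At the remaining scales, no estimator does substantially better over populations with the same spectral envelope.

The results have limits. They concern the trace norm and independent observations. The hard scales depend on the population, and a given data set may lie at one of them. A pool of $P$ variables has only $\log_2P$ octaves below its size, so for moderate $P$ Theorem 2 is more informative than Theorem 3. The constants in (3) and (4) were chosen for the proofs and have not been tuned on data. We do not know whether the factor $\sqrt{\log(1/\rho)}$ in (5) is needed when $p\asymp n$.

---

# Supplemental Material

## 1 Proofs

We use Weyl's monotonicity principle and the following facts about symmetric matrices [19].

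- Lidskii's inequality: $\sum_k|\lambda_k(\mathbf A)-\lambda_k(\mathbf B)|\le\|\mathbf A-\mathbf B\|_1$.
- Rotfel'd's inequality: $\operatorname{tr}g(\mathbf A+\mathbf B)\le\operatorname{tr}g(\mathbf A)+\operatorname{tr}g(\mathbf B)$ for $\mathbf A,\mathbf B\succeq0$ and concave $g\ge0$ with $g(0)=0$.
- Pinching: $\|\operatorname{diag}\mathbf A\|_1\le\|\mathbf A\|_1$, and hence $\|\operatorname{off}\mathbf A\|_1\le2\|\mathbf A\|_1$.

### 1.1 Proof of Theorem 1

We start with two lemmas. The first is classical.

**Lemma 1.** *The function $f_K$ is $4$-Lipschitz, and $\|f_K(\mathbf A)-f_K(\mathbf B)\|_1\le c\|\mathbf A-\mathbf B\|_1$ for $\mathbf A,\mathbf B\succeq0$.*

*Proof.* The first claim follows from $0\le\chi'\le3/2$. For $x\ge0$ we have $f_K(x)=x-\tau_K\varphi(x/\tau_K)$, where $\varphi(x)=x(1-\chi(|x|))$. The function $\varphi$ has compact support and a Lipschitz derivative, so $\int|t\hat\varphi(t)|\,dt<\infty$. Now use Fourier inversion and $\|e^{it\mathbf A}-e^{it\mathbf B}\|_1\le|t|\,\|\mathbf A-\mathbf B\|_1$. □

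The second is a relative of the matrix Chernoff bound. It controls the total size of the spurious eigenvalues, and so avoids a factor $\log p$.

**Lemma 2.** *Let $y_1,\dots,y_n\in\mathbb R^p$ be i.i.d. with $\|y_t\|^2\le p$ and $\mathbb Ey_ty_t^{\mathsf T}\preceq2\mathbf I$, where $n\le p$. Put*

$$N_K=\frac1{np}\operatorname{tr}\Big(\sum_ty_ty_t^{\mathsf T}-18Kp\,\mathbf I\Big)_+,\qquad Z=\sum_{K\ge1}(N_K-q^K)_+ .$$

*Then $\mathbb EN_K\le q^K$ and $\mathbb EZ\le n^{-1/2}$.*

*Proof.* Let $\mathbf M\succeq0$, $u\ge18p$ and $\|y\|^2\le p$. Let $\Pi$ be the spectral projection of $\mathbf M$ onto the eigenvalues above $u-2p$. Put $y'=\Pi y$ and $y''=y-y'$, so that $yy^{\mathsf T}\preceq2y'y'^{\mathsf T}+2y''y''^{\mathsf T}$.

Adding $2y''y''^{\mathsf T}$ to $\mathbf M$ changes only the block on the kernel of $\Pi$, and leaves its eigenvalues at most $u$. Hence

$$\operatorname{tr}(\mathbf M+yy^{\mathsf T}-u)_+\le\operatorname{tr}(\mathbf M-u)_++2\|\Pi y\|^2 .$$

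Let $h(u)=\mathbb E\operatorname{tr}(\sum_{t\le n}y_ty_t^{\mathsf T}-u)_+$ and add the vectors one at a time. Each expected increment is at most

$$4\,\mathbb E\operatorname{rank}\Pi\le\frac{4\,h(u-18p)}{16p}. \tag{6}$$

Therefore $h(u)\le q\,h(u-18p)$. Since $h(0)\le np$, this gives $\mathbb EN_K\le q^K$.

Omitting one $y_t$ decreases $N_K$ by an amount in $[0,1/n]$. By (6), this amount has expectation at most $q^K/n$. The Efron–Stein inequality yields $\operatorname{Var}N_K\le q^K/n$. As $q\le1/4$, we obtain $\mathbb EZ\le n^{-1/2}\sum_{K\ge1}q^{K/2}\le n^{-1/2}$. □

*Proof of Theorem 1.* Put

$$g(\theta)=\min\big(\theta,\sqrt{Kp\theta/n}\big),\qquad H=p^{-1}\big(\operatorname{tr}g(\mathbf F)+\|\boldsymbol\Delta\|_1\big).$$

The function $g$ is concave and increasing, and $\min(\theta,1)\le g(\theta)\le\theta$. We may assume $K\le n$, because $H$ increases with $K$ and $q^n\le n^{-1/2}$.

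Let $(\theta_k,w_k)$ be the eigenpairs of $\mathbf C$. Let $\Pi_0$, $\Pi_1$ and $\mathbf Q$ be its spectral projections for $\theta>2p/n$, for $2<\theta\le2p/n$ and for $\theta\le2$. Put $\mathbf C_0=\Pi_0\mathbf C$ and $\mathbf Q_0=\Pi_1+\mathbf Q$.

**The complement is nearly diagonal.** We have $\mathbf C-\mathbf I\preceq\mathbf F+\boldsymbol\Delta_+$, and $g(\theta)\le2g(\theta-1)$ for $\theta>2$. Rotfel'd's inequality gives

$$\operatorname{rank}(\mathbf I-\mathbf Q)\le\sum_{\theta_k>2}g(\theta_k)\le2pH. \tag{7}$$

In particular $\operatorname{tr}\Pi_1\mathbf C\le cpH$, since $\theta\le\sqrt2\,g(\theta)$ for $\theta\le2p/n$.

Next, $\mathbf{QFQ}\preceq2\mathbf I+(\mathbf Q\boldsymbol\Delta\mathbf Q)_-$ and $\lambda_k(\mathbf{QFQ})\le\lambda_k(\mathbf F)$. Thus

$$\operatorname{tr}\mathbf{QFQ}\le\sum_k\min(\lambda_k(\mathbf F),2)+\|\boldsymbol\Delta\|_1\le2pH .$$

Also $\|\mathbf{QDQ}-\mathbf D\|_1\le2\operatorname{rank}(\mathbf I-\mathbf Q)$. Since $\mathbf C-\mathbf C_0=\Pi_1\mathbf C+\mathbf Q(\mathbf F+\mathbf D+\boldsymbol\Delta)\mathbf Q$, we conclude that

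$$\|\operatorname{off}(\mathbf C-\mathbf C_0)\|_1\le cpH. \tag{8}$$

**Error in the strong directions.** Define

$$U=p^{-1}\big(\|\mathbf S-\mathbf C_0-\mathbf Q_0\mathbf S\mathbf Q_0\|_1+2\operatorname{tr}\Pi_1\mathbf S\big).$$

The matrix inside the norm equals $\Pi_0(\mathbf S-\mathbf C)+\mathbf Q_0(\mathbf S-\mathbf C)\Pi_0$. Its trace norm is at most $2\sum_{\theta_k>2p/n}\|(\mathbf S-\mathbf C)w_k\|$. Moreover,

$$\mathbb E\|(\mathbf S-\mathbf C)w_k\|^2\le n^{-1}\mathbb E\big[\|x\|^2\langle x,w_k\rangle^2\big]\le p\theta_k/n .$$

For $\theta_k>2p/n$ we have $\sqrt{p\theta_k/n}\le g(\theta_k)$. So (7) gives $\mathbb EU\le cH$.

**Error at a fixed threshold.** Apply Lemma 2 to $y_t=\mathbf Qx_t$. Since $\mathbf Q_0\mathbf S\mathbf Q_0\preceq2\Pi_1\mathbf S\Pi_1+2\mathbf{QSQ}$, for every $J\ge1$ we have

$$\operatorname{tr}(\mathbf Q_0\mathbf S\mathbf Q_0-\tau_J)_+\le2\operatorname{tr}\Pi_1\mathbf S+2pN_J .$$

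Let $\mathbf V_J$ be $\mathbf Q_0\mathbf S\mathbf Q_0$ with its eigenvalues capped at $\tau_J$. Then

$$\|\mathbf S-(\mathbf C_0+\mathbf V_J)\|_1\le p(U+2N_J),\qquad f_J(\mathbf C_0+\mathbf V_J)=f_J(\mathbf C_0). \tag{9}$$

The equality holds because the two summands have orthogonal ranges and $f_J(\mathbf V_J)=0$.

The matrix $\mathbf C_0-f_K(\mathbf C_0)$ involves only eigenvalues $2<\theta\le2\tau_K$, for which $\theta\le\sqrt{72}\,g(\theta)$. By (7), (9) and Lemma 1, the errors $e_J=p^{-1}\|f_J(\mathbf S)-\mathbf C_0\|_1$ satisfy

$$\mathbb Ee_K\le c(H+q^K). \tag{10}$$

**The selected threshold.** Put $m_J=p^{-1}\operatorname{tr}f_J(\mathbf S)$, $\ell=p^{-1}\operatorname{tr}\mathbf C_0$ and $\omega=4U+8Z$. Lidskii's inequality and (9) give, for all $J$ simultaneously,

$$m_J\le\ell+4(U+2N_J)\le\ell+8q^J+\omega. \tag{11}$$

By (4), $m_{\hat K}-16q^{\hat K}\ge m_K-16q^K$. This implies $m_K-m_{\hat K}\le16q^K$. Together with (11) and $\ell-m_K\le e_K$, it also implies $8q^{\hat K}\le e_K+16q^K+\omega$. Using (11) once more,

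$$|m_{\hat K}-m_K|\le2e_K+16q^K+2\omega .$$

The functions $f_J$ decrease with $J$. Hence $\|f_{\hat K}(\mathbf S)-f_K(\mathbf S)\|_1=p|m_{\hat K}-m_K|$, and

$$e_{\hat K}\le3e_K+16q^K+2\omega .$$

By (10) and Lemma 2, $\mathbb Ee_{\hat K}\le c(H+q^K+n^{-1/2})$. Finally,

$$\hat{\mathbf C}-\mathbf C=\operatorname{off}\big(f_{\hat K}(\mathbf S)-\mathbf C_0\big)-\operatorname{off}(\mathbf C-\mathbf C_0)+\operatorname{diag}(\mathbf S-\mathbf C).$$

The theorem follows from (8) and $\mathbb E|S_{ii}-C_{ii}|\le n^{-1/2}$. □

### 1.2 Proof of Theorem 2

**Upper bound.** By monotonicity of (2), it suffices to use the eigenvalues of the population itself. Condition on the variables and put $\mathbf u_k=(u_k(\xi_i))_{i\le p}$, so that $\mathbf C=\sum_k\mu_k\mathbf u_k\mathbf u_k^{\mathsf T}$. Apply Theorem 1 with

$$\mathbf F=\sum_{k\le p}\mu_k\mathbf u_k\mathbf u_k^{\mathsf T},\qquad\mathbf D=\operatorname{diag}(\mathbf C-\mathbf F),\qquad\boldsymbol\Delta=\operatorname{off}(\mathbf C-\mathbf F).$$

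Since $\mathbb E\|\mathbf u_k\|^2=p$, the inequalities of Rotfel'd and Jensen give

$$\mathbb E\operatorname{tr}g(\mathbf F)\le\sum_{k\le p}g(p\mu_k)=p\sum_{k\le p}\min\big(\mu_k,\sqrt{K\mu_k/n}\big).$$

For $i\ne j$, orthonormality gives $\mathbb E\Delta_{ij}^2=\sum_{k>p}\mu_k^2$. The same calculation proves (1). Hence

$$\mathbb E\|\boldsymbol\Delta\|_1\le\sqrt p\,\big(\mathbb E\|\boldsymbol\Delta\|_F^2\big)^{1/2}\le p\Big(p\sum_{k>p}\mu_k^2\Big)^{1/2}.$$

Under sampling without replacement from $P$ variables, $\mathbb E\Delta_{ij}^2$ grows by at most the factor $P/(P-1)$, and the last display remains true.

This proves the first inequality in (5). For the second, use $\rho(p,n/K)\le\sqrt K\rho$ with $K=1+\lfloor\log_+(1/\rho)/\log(1/q)\rfloor$.

**Lower bound.** We use a product prior, as in Assouad's method. Let $\xi=(\xi^{(k)})_{k\ge1}$ be a sequence of independent signs. An observation is a pair $\eta=(k,b)$ with $b\in\{-1,0,1\}$, and $W(\xi,\eta)=b\,\xi^{(k)}$. The index $k$ has probability $\mu_k$. Given $k$, the variable $b$ is symmetric, with

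$$\mathbb P(b\ne0\mid k)=\frac{1+\epsilon_kd_k}2,\qquad d_k=\frac14\min\big(1,(n\mu_k)^{-1/2}\big).$$

The parameters $\epsilon_k$ are independent uniform signs. The eigenvalues of this population are $\pi_k=\mu_k(1+\epsilon_kd_k)/2\le\mu_k$, so it lies in $\mathcal P(\mu)$. The target is

$$\mathbf C(\epsilon)=\sum_k\pi_kz_kz_k^{\mathsf T},$$

where the $z_k$ are independent and uniform on $\{-1,1\}^p$. The numbers $a_k=\mu_kd_k=\frac14\min(\mu_k,\sqrt{\mu_k/n})$ are nonincreasing.

Reveal all $\xi_i$ and $\eta_t$ to the estimator. The posterior of $\epsilon$ is a product measure and does not depend on the $\xi_i$. The Kullback–Leibler divergence between the data laws under $\epsilon_k=\pm1$ is at most $\frac83n\mu_kd_k^2\le\frac16$. By Pinsker's inequality their total variation distance is below $1/2$.

Let $\epsilon'$ be a conditionally independent draw from the posterior, and let $I_k=1\{\epsilon_k\ne\epsilon_k'\}$. If $\bar\epsilon_k$ is the posterior mean, then $\mathbb E|\bar\epsilon_k|$ equals this total variation distance. Hence $\mathbb EI_k=\mathbb E(1-\bar\epsilon_k^2)/2\ge1/4$.

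The triangle inequality shows that the Bayes risk is at least

$$\frac1{2p}\mathbb E\|\mathbf C(\epsilon)-\mathbf C(\epsilon')\|_1=\frac1{2p}\mathbb E\Big\|\sum_k\sigma_kI_ka_kz_kz_k^{\mathsf T}\Big\|_1\ge\frac1{8p}\mathbb E\Big\|\sum_k\sigma_ka_kz_kz_k^{\mathsf T}\Big\|_1 .$$

Here the $\sigma_k$ are independent signs. The last step uses Jensen's inequality in $(I_k)$ and the contraction principle. By Jensen's inequality again, we may restrict the sum to $k\le p$ or to $k>p$. Call these sums $\mathbf Y_1$ and $\mathbf Y_2$.

With probability at least $1/2$, the sign matrix $(z_1,\dots,z_p)$ has operator norm at most $c\sqrt p$ [20, Theorem 4.4.5]. On this event $\mathbf T=p^{-1}\sum_{k\le p}\sigma_kz_kz_k^{\mathsf T}$ has operator norm at most $c$, for all $\sigma$. Since $\mathbb E_\sigma\operatorname{tr}\mathbf Y_1\mathbf T=p\sum_{k\le p}a_k$,

$$\mathbb E\|\mathbf Y_1\|_1\ge\frac pc\sum_{k\le p}a_k. \tag{12}$$

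For $k>p$ we have $\mu_k\le1/k\le1/n$, so $a_k=\mu_k/4$. Put $v=p\sum_{k>p}a_k^2$. If $\sqrt v\le pa_p$, then $\sqrt v\le\sum_{k\le p}a_k$, and (12) covers this term too.

Otherwise we use $\mathbb E\operatorname{tr}\mathbf Y_2^2=pv$ and a fourth moment bound. Pairing the signs gives $\mathbb E_\sigma\operatorname{tr}(\sum\sigma_k\mathbf A_k)^4\le3\operatorname{tr}(\sum\mathbf A_k^2)^2$ for symmetric $\mathbf A_k$. Therefore

$$\mathbb E\operatorname{tr}\mathbf Y_2^4\le3\Big(p^4\sum_{k>p}a_k^4+pv^2\Big)\le6pv^2 .$$

Hölder's inequality yields $\mathbb E\|\mathbf Y_2\|_1\ge(pv)^{3/2}/(6pv^2)^{1/2}=p\sqrt{v/6}$. This accounts for the last two terms of (2).

For the term $n^{-1/2}$, replace every $\epsilon_kd_k$ by one common value $\pm1/(4\sqrt n)$. The divergence between the two data laws is again at most $1/6$, while $p^{-1}\operatorname{tr}\mathbf C$ differs by $1/(4\sqrt n)$. The two-point argument completes the proof. □

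### 1.3 Proof of Theorem 3 and Corollary 1

**Upper bound.** Let $0<\delta<1/2$ and $K=\lceil\log_4(1/\delta)\rceil$, so that $q^K\le\delta$. Define

$$\gamma_j=\sum\big\{\mu_k:\ \delta^22^j/K<k\le\kappa2^{j+1}/\delta^2\big\}.$$

Counting the octaves to which each $k$ contributes gives

$$\sum_j\gamma_j\le\Big(2+\log_2\frac{\kappa K}{\delta^4}\Big)\sum_k\mu_k. \tag{13}$$

Let $n$ lie in an octave with $2^j\ge K/\delta^2$, and let $n\le p\le\kappa n$. We bound the parts of $\rho(p,n/K)$.

- The first term is at most $\delta$.
- The indices $k\le\delta^2n/K$ contribute at most $\delta$, by the Cauchy–Schwarz inequality.
- The remaining indices $k\le p$ contribute at most $\gamma_j$.
- Since $p\mu_p\le2\sum_{p/2<k\le p}\mu_k\le2\gamma_j$, we have $p\sum_{p<k\le p/\delta^2}\mu_k^2\le2\gamma_j^2$.
- Since $\mu_k\le1/k$, we have $p\sum_{k>p/\delta^2}\mu_k^2\le\delta^2$.

Altogether,

$$\rho(p,n)\le\rho(p,n/K)\le3(\delta+\gamma_j). \tag{14}$$

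By (5), the risk is at most $c(\delta+\gamma_j)$. Take $\delta=\varepsilon/(2c)$. Failure on octave $j$ then requires $2^j<K/\delta^2$ or $\gamma_j>\delta$, and (13) proves (a).

**Lower bound.** Let $c$ be the constant of Theorem 2(b), and put $m=\lfloor1/(2c\varepsilon)\rfloor$. Choose an integer $\Lambda>8\kappa m$. Let $\mu$ consist of $m$ blocks, where block $i$ has $\Lambda^i$ entries equal to $1/(m\Lambda^i)$.

Suppose that $4\Lambda^i/\kappa\le n\le m\Lambda^i$ and $p=\lfloor\kappa n\rfloor$. Then block $i$ lies among the first $p$ indices, and its entries are at most $1/n$. Thus $\rho\ge1/m$, and the minimax risk is at least $2\varepsilon$. These $m$ ranges of $n$ are disjoint, and each contains at least $\log_2(\kappa m/4)-1$ powers of two. This proves (b). □

**Corollary 1.** Let $W_T$ be $W$ clipped at $T\ge1$, with target matrix $\mathbf C_T$. The Cauchy–Schwarz inequality for the trace norm gives

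$$p^{-1}\mathbb E\|\mathbf C-\mathbf C_T\|_1\le2\|W\|_2\|W-W_T\|_2\le2\|W\|_2\sqrt{MT^{-a}}.$$

Choose $T$, polynomial in $1/\varepsilon$, so that this is at most $\varepsilon/2$.

Apply (5), (13) and (14) to $W_T/T$, whose eigenvalues sum to at most $\mathbb EW^2/T^2$. For $2^j\ge K/\delta^2$, the risk is at most $\varepsilon/2+cT^2(\delta+\gamma_j)$. Take $\delta=\varepsilon/(4cT^2)$. The factor $T^2$ cancels in (13), and $T$ remains only inside the logarithm. □

### 1.4 Proof of Theorem 4

The count of octaves follows from (13) and (14). For the main claim, it suffices to consider a sequence of populations with $\rho\le\delta\to0$, and to show that $d(\mathbf S,\mathbf S^*)\to0$ in probability. Note that $n\ge\delta^{-2}\to\infty$.

Let $r=\#\{k:\mu_k>1/n\}$. Write $W=A+B$, where $A$ consists of the first $r$ singular components. From (2),

$$r\le n\rho,\qquad\sum_{r<k\le r+n}\mu_k\le\rho. \tag{15}$$

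In the second bound, the indices $p<k\le2p$ are handled by the Cauchy–Schwarz inequality.

Both $A$ and $B$ are orthogonal projections of $W$ in either argument. Hence their second moments over either argument are at most 1, for almost every value of the other. Also $A(\xi,\eta)^2\le\sum_{k\le r}v_k(\eta)^2$, which gives $\mathbb EA^4\le r$. So

$$\mathbb EB^4\le8(1+r)=o(p). \tag{16}$$

Let $\mathbf X_B=(B(\xi_i,\eta_t))$, and let $\mathbf X_B^*$ be its version with the same random signs as $\mathbf R^*$. We replace one column at a time, following Lindeberg. As usual this reduces the problem to a quadratic form [21]. The main step is the next lemma. It rests on the fact that the coefficient of one entry of $B$ in this form has rank at most $n$.

**Lemma 3.** *Fix $s>0$ and a column index $t$. Let $\mathbf Y$ consist of the other $n-1$ columns, each taken from $\mathbf X_B$ or from $\mathbf X_B^*$ in a prescribed way. Put $\mathbf G=(\mathbf I+s\mathbf Y\mathbf Y^{\mathsf T}/n)^{-1}$. Let $b$ be column $t$ of either matrix. Then, uniformly over these choices,*

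$$\mathbb E\Big|\sum_{i\ne j}G_{ij}b_ib_j\Big|=o(p).$$

*Proof.* Call the sum $\Phi$. If $b$ has random signs, then $\sum_jG_{ij}^2\le1$ and (16) give

$$\mathbb E\Phi^2=2\,\mathbb E\sum_{i\ne j}G_{ij}^2b_i^2b_j^2\le2p\,\mathbb EB^4=o(p^2).$$

Now let $b_i=B(\xi_i,\eta_t)$ and $\zeta=\operatorname{off}(\mathbf G)b$. The matrix $\operatorname{off}(\mathbf G)$ has operator norm at most 1, and the rows are exchangeable. Hence $\mathbb E\zeta_1^2\le1$. With $\psi(u)=\max(-1,\min(u,1))$, exchangeability also gives

$$\mathbb E\big[\psi(\Phi/p)\,\Phi/p\big]=\mathbb E\big[\psi(\Phi/p)\,b_1\zeta_1\big]. \tag{17}$$

Let a prime denote the corresponding object with row 1 deleted, and let $y\in\mathbb R^{n-1}$ be row 1 of $\mathbf Y$. The Schur complement formulas give

$$\zeta_1=-\frac sn\,G_{11}\,y^{\mathsf T}\mathbf Y'^{\mathsf T}\mathbf G'b',\qquad\Phi-\Phi'=2b_1\zeta_1+\frac{\zeta_1^2-\sum_{j\ne1}G_{1j}^2b_j^2}{G_{11}}. \tag{18}$$

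First consider the right side of (17) with $\Phi'$ in place of $\Phi$. Condition on everything except $\xi_1$, $\eta_t$ and the signs in row 1. In (18), the vector $G_{11}y$ does not depend on $\eta_t$. The vector $\mathbf Y'^{\mathsf T}\mathbf G'b'$ and the number $\Phi'$ depend only on $\eta_t$.

After averaging over the signs in row 1, $\psi(\Phi'/p)\zeta_1$ is therefore a kernel $\Psi(\xi_1,\eta_t)$ of rank less than $n$. Von Neumann's trace inequality and (15) give $|\langle B,\Psi\rangle|\le\sqrt\rho\,\|\Psi\|_2$. Since $\mathbb E\|\Psi\|_2^2\le\mathbb E\zeta_1^2\le1$,

$$\big|\mathbb E[\psi(\Phi'/p)\,b_1\zeta_1]\big|\le\sqrt\rho .$$

It remains to bound $\mathbb E|b_1\zeta_1|D$, where $D=|\psi(\Phi/p)-\psi(\Phi'/p)|\le2$. For fixed $T$, let $\Omega=\{\|y\|^2\le Tn\}$. This event does not involve $\eta_t$, so $\mathbb Eb_1^21_{\Omega^c}\le\mathbb P(\Omega^c)\le1/T$. The contribution of $\Omega^c$ is thus at most $2T^{-1/2}$.

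On $\Omega$ we have $1/G_{11}\le1+sT$. Averaging over $\eta_t$ first shows that $\mathbb E\sum_jG_{1j}^2b_j^2\le1$. So (18) gives $\mathbb ED1_\Omega\le(4+2sT)/p$. Since $D^4\le8D$, Hölder's inequality and (16) give

$$\mathbb E|b_1\zeta_1|D1_\Omega\le(\mathbb EB^4)^{1/4}\Big(\frac{8(4+2sT)}p\Big)^{1/4}\to0 .$$

Letting $T\to\infty$ shows that (17) tends to zero. As $u\psi(u)=\min(u^2,|u|)$, this implies $\mathbb E|\Phi|=o(p)$. □

**Comparison of $\mathbf X_B$ and $\mathbf X_B^*$.** Appending a column $b$ to $\mathbf Y$ increases $\log\det(\mathbf I+s\mathbf Y\mathbf Y^{\mathsf T}/n)$ by $\log(1+s\,b^{\mathsf T}\mathbf Gb/n)$. The diagonal part of $b^{\mathsf T}\mathbf Gb$ does not depend on the signs of the entries of $b$. By Lemma 3, each replacement changes the expected log determinant by $o(1)$.

Let $\nu$ and $\nu^*$ be the expected spectral distributions of the sample covariance matrices of $\mathbf X_B$ and $\mathbf X_B^*$. We have shown that

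$$\int\log(1+s\lambda)\,d(\nu-\nu^*)(\lambda)\to0\qquad\text{for every }s>0.$$

Both measures have first moment at most 1. They are therefore tight, and the integrand is uniformly integrable. Differentiating in $s$ shows that these integrals determine the Stieltjes transform. So $\nu$ and $\nu^*$ have the same subsequential limits.

A rank-one change of the data changes the spectral distribution function by at most $1/p$ [21, Theorem A.44]. Resampling one $\xi_i$, or one $\eta_t$ together with its signs, is such a change. By the Efron–Stein inequality, each distribution function has variance $O(1/p)$ at every point. Hence the two random spectral distributions have Lévy distance $o(1)$ in probability.

**Comparison with the observed matrices.** Since $\mathbf X-\mathbf X_B$ has rank at most $r=o(p)$, we may replace $\mathbf X_B$ by $\mathbf X$.

To replace $\mathbf X_B^*$ by $\mathbf R^*$, let $\|\cdot\|_{(4)}$ denote the Schatten 4-norm. Expanding the trace according to coincidences of row and column indices gives

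$$\mathbb E\|\mathbf X_B\|_{(4)}^4\le p^2n^2\sum_{k>r}\mu_k^2+pn^2+p^2n+pn\,\mathbb EB^4=O(n^3).$$

Because $r\le\lceil\delta n\rceil$, the Eckart–Young–Mirsky theorem gives $\|\mathbf R\|_{(4)}\le\|\mathbf X_B\|_{(4)}$. The difference $\mathbf R-\mathbf X_B$ has rank at most $2\lceil\delta n\rceil$. Therefore

$$\mathbb E\|\mathbf R^*-\mathbf X_B^*\|_F^2=\mathbb E\|\mathbf R-\mathbf X_B\|_F^2\le4\sqrt{2\lceil\delta n\rceil}\;\mathbb E\|\mathbf X_B\|_{(4)}^2=o(n^2).$$

The corresponding sample covariance matrices thus differ by $o(p)$ in trace norm, in probability. Lidskii's inequality completes the proof. □
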